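# The Exact Limit of Test-Time Scaling in In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time computation can improve a pretrained model, but it is not known how much missing pretraining it can replace. Existing solvable models of chain-of-thought (CoT) follow one fixed reasoning rule, so they cannot distinguish a failure of that rule from a limit on all rules. We determine this limit for the in-context weight prediction model of Takanami and Pehlevan, with dimension $D$, $\tau D$ pretraining tasks, context length $\alpha D$, and pretraining noise variance $\sigma^2$. We optimize over all ways of learning from the model's pretraining signal and over all adaptive inference strategies. For every growing budget of $o(D)$ reasoning steps, the optimal error converges to
$$1-\min(1,\alpha)\min(1,\tau/\tau_*),\qquad \tau_*=1+\frac{1+\sigma^2}{\alpha}.$$
The lower bound survives even if a perfect verifier selects among $e^{o(D)}$ reasoning chains. A momentum iteration followed by a weighted average of its steps attains the limit. Thus overthinking can always be removed, whereas the error left by insufficient pretraining cannot be reduced with sublinear depth. The proof uses zonal polynomials to construct a random subspace that adaptive reasoning never reaches.

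## 1 Introduction

Large language models often answer better when they are given more computation at inference time. They may write longer chains of thought [2], aggregate several chains [4], or search with a verifier [3]. These methods raise a basic question about resources: to what extent can a model compensate at test time for data that it never saw in pretraining?

Takanami and Pehlevan [1] introduced a setting in which this question can be made precise. A linear attention layer is pretrained to predict regression weights from contextual examples, and is then applied repeatedly to its own output. Their cavity calculation predicts a critical number of pretraining tasks below which deep reasoning amplifies the error. They conclude that test-time scaling is conditional on the quality of pretraining.

That analysis concerns ridge regression followed by plain iteration. A different learner might extract more from the same tasks. A different inference strategy might revisit earlier steps, rewrite its prompt, or train on its own outputs. Deciding whether pretraining limits test-time scaling requires a bound that holds for all of these at once.

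We prove such a bound and show that it is attained. Our contributions are the following.

- We find the exact limiting error of test-time scaling, optimized over learning rules and adaptive inference strategies. It factorizes into a context term and a pretraining term (Section 4).
- We show that exponentially many parallel chains with a perfect verifier do not overcome this limit (Section 4).
- We give an explicit strategy that attains the limit, and compute its error at every depth. It converges exponentially on both sides of a sharp threshold $\tau_*$, and as $1/t$ at the threshold (Sections 4 and 5).
- When the context determines the answer, we show that the original pretrained layer of [1] already reaches this optimal threshold if its update is rescaled (Section 5.1).

**Impact statement.** This is a mathematical study of a synthetic model. It may help to clarify how data and inference budgets should be compared, and we foresee no direct harm from it.

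## 2 Related Works

**Test-time reasoning and its limits.** The trade-off between pretraining and inference has been studied empirically [3] and in a solvable model of repeated sampling [11]. Lower bounds for inference-time alignment and exploration are known in terms of the coverage of a given base policy [9, 10]. Here the pretrained model is itself optimized, and the limit is expressed through the amount of pretraining data.

**Theory of CoT for in-context regression.** In-context weight prediction was developed in [5, 6]. High-dimensional phase diagrams were derived for supervision by final answers in [1], and for supervision by teacher trajectories in [7]. A statistical form of overthinking in looped models is analyzed in [8]. These works study specified training and inference rules. Our proofs do not use their predictions.

**Query lower bounds.** The closest mathematical result is due to Dereziński, Epperly and Meyer [12]. They show that solving a Haar orthogonal system from one-sided matrix–vector products takes $\Omega(D)$ queries, which corresponds to our problem with no pretraining. Chen et al. [13] determine the worst-case one-sided complexity in terms of eigenvalue locations. These proofs, like the Wishart argument of [14], rely on rotational invariance. Pretraining destroys that invariance: it can supply order $D^2$ bits about the matrix, with information in every direction. We obtain the exact error in the presence of this information.

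## 3 Model

We use the data and attention layer of [1], and make explicit what pretraining has to learn.

**Training data.** Let $L=\lceil\alpha D\rceil$ and $M=\lceil\tau D\rceil$. Task $\mu\le M$ has an answer $w_\mu\sim\mathcal N(0,I_D)$, inputs $X_\mu\in\mathbb R^{D\times L}$ with independent $\mathcal N(0,1/D)$ entries, and labels
$$y_\mu=X_\mu^\top Ow_\mu+\epsilon_\mu,\qquad \epsilon_\mu\sim\mathcal N(0,\sigma^2I_L).$$
The orthogonal matrix $O$ is shared by all tasks. It relates the coordinates of the answers to those of the inputs.

We take $O$ to be Haar distributed and unknown to the learner. Some unknown is necessary when optimizing over learners, since otherwise one could hard-code least squares and ignore pretraining.

**Attention signal.** Given examples $(X,y)$ and an estimate $z$, the attention layer of [1] with key–query block $O$ computes $\frac DLX(y-X^\top Oz)$. Pretraining uses $z=0$, so it supplies the pairs
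$$(w_\mu,v_\mu),\qquad v_\mu=\frac DLX_\mu y_\mu. \tag{1}$$
We collect them in matrices $W,V\in\mathbb R^{D\times M}$. In [1], a matrix $A$ is fitted to these pairs by ridge regression, and CoT is the iteration
$$\hat w_{t+1}=\hat w_t+\frac DLAX(y-X^\top O\hat w_t),\qquad \hat w_0=0. \tag{2}$$

**General reasoning at inference.** The test task is fresh and noiseless, with $y=X^\top Ow$. A *reasoner* is any measurable randomized procedure that receives $(W,V,X,y)$, makes adaptive calls to the attention layer, and returns an estimate $\hat w$. A call may use any estimate $z$ and any examples, including synthetic ones. It is therefore equivalent to a query $z\mapsto Oz$. Memory and computation between calls are unlimited.

The context determines the vector
$$b=(XX^\top)^+Xy,$$
which is the projection of $Ow$ onto the span of the inputs. Since $Ow\sim\mathcal N(0,I_D)$, the triple $(Ow,X,y)$ is independent of $(O,W,V)$.

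**Relation to the original model.** Call a reasoner *equivariant* if rotating all the $w_\mu$, while leaving its other inputs unchanged, applies the same rotation to its submitted and final estimates in distribution. Its error is then the same for every $O$. As in [15], our lower bounds therefore hold for equivariant reasoners in the original problem $O=I$. This includes (2) at every ridge parameter. It also includes kernel learners combined with momentum, averaging, isotropic sampling, or search scored by the in-context loss.

**Evaluation and high-dimensional limit.** Let $\mathcal E_t^*$ be the infimum of $\mathbb E\|w-\hat w\|^2/D$ over reasoners making at most $t$ calls. We let $D\to\infty$ with $\alpha,\tau>0$ and $\sigma\ge0$ fixed, and write
$$\beta=\frac{1+\sigma^2}{\alpha},\quad \tau_*=1+\beta,\quad q=\frac1{\tau_*},\quad r=\frac{\tau}{\tau_*},\quad \bar\alpha=\min(1,\alpha).$$
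The number $q$ is the limiting squared correlation between $v_\mu$ and $Ow_\mu$.

## 4 Precise characterization of optimal test-time scaling

Our main result identifies the best error attainable with a sublinear number of reasoning steps.

**Theorem 1.** *If $t=t(D)\to\infty$ and $t/D\to0$, then*
$$\mathcal E_t^*\longrightarrow\mathcal E_\infty^*:=1-\min(1,\alpha)\min(1,\tau/\tau_*).$$

The formula has a counting interpretation. In the limit, $M$ noisy tasks are worth exactly $qM$ noiseless pairs $(w_\mu,Ow_\mu)$. Reasoning can extract all of this value, and no more.

Theorem 1 follows from the next two statements, since $\mathcal E_t^*$ is nonincreasing in $t$. The first is a stronger form of the lower bound.

**Theorem 2.** *For every $\varepsilon>0$ there is $\theta>0$ such that the following holds for all large $D$. Consider any $N\le e^{\theta D}$ reasoners, possibly sharing randomness, each making at most $\theta D$ calls of its own on the same test task. Their outputs satisfy*
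$$\frac1D\,\mathbb E\min_{i\le N}\|w-\hat w^{(i)}\|^2\ge\mathcal E_\infty^*-\varepsilon.$$

For the upper bound, set $B=WV^\top/M$ and $z_{-1}=z_0=0$, and define
$$z_{j+1}=z_j+B(b-Oz_j)+\frac1\tau(z_j-z_{j-1}),\qquad \hat w_t=\frac{\sum_{j=0}^tr^jz_j}{\sum_{j=0}^tr^j}. \tag{3}$$
This reasoner is equivariant and makes $t$ calls.

**Theorem 3.** *For fixed $i,j,t$, as $D\to\infty$,*
$$\frac1D\mathbb E\langle b-Oz_i,\,b-Oz_j\rangle\to\bar\alpha\,r^{-j}\,\mathbf 1_{i=j},$$
*and*
$$\frac1D\mathbb E\|w-\hat w_t\|^2\to1-\bar\alpha+\frac{\bar\alpha}{1+r+\dots+r^t}. \tag{4}$$

The main difficulty lies in Theorem 2. For Gaussian pretraining pairs, the posterior of $O$ is proportional to $e^{\operatorname{Tr}J^\top O}$. Its normalizer is the orthogonal Brézin–Gross–Witten integral [16], whose expansion in zonal polynomials defines a random partition. For scalar $J$ and the unitary group, the link between the length of such a partition and a phase transition is classical [17].

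We show that for $r<1$ the partition has fewer than $D$ rows by a linear margin. The missing rows let us attach to each reasoning history a random subspace orthogonal to all responses received so far. The measure of this subspace is a supermartingale under every query. Consequently, a reasoner cannot arrange for the subspace to avoid the test task. The shape of the partition then gives the exact error.

Theorem 2 is proved in Appendices A–E, and Theorem 3 in Appendix F.

## 5 Phase transition of optimal test-time scaling

Equation (4) gives three behaviors, separated by $\tau=\tau_*$.

| Regime | Optimal limiting error | Excess error of (3) at depth $t$ |
|---|---|---|
| $\tau>\tau_*$ | $1-\bar\alpha$ | $\asymp r^{-t}$ |
| $\tau=\tau_*$ | $1-\bar\alpha$ | $\bar\alpha/(t+1)$ |
| $\tau<\tau_*$ | $1-\bar\alpha r$ | $\asymp r^{t}$ |

The same threshold is where the limiting spectrum of the non-Hermitian Wishart matrix $B$ detaches from the origin [25]. This spectral fact suggests an obstruction for polynomial iterations in $B$. Theorem 2 shows that the obstruction applies to every reasoner.

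### 5.1 Recovery regime

For $\tau\ge\tau_*$, reasoning removes all error except the part that the context leaves undetermined. When $\alpha>1$ and $\tau>\tau_*$, this requires no change to the pretraining in [1] and no processing of the prompt.

**Proposition 4.** *Let $\alpha>1$ and $\tau>\tau_*$, and let $A^*=WV^\top(VV^\top)^{-1}$ be the ridgeless estimator. Run (2) with $A=\alpha\tau_*(1+\sqrt\alpha)^{-2}A^*$. For each fixed $t$, $\|w-\hat w_t\|^2/D$ converges in probability to a constant that is at most*
$$\left[1-\frac{\tau-\tau_*}{\tau-1}\left(\frac{\sqrt\alpha-1}{\sqrt\alpha+1}\right)^2\right]^t.$$

The proof is in Appendix G.

For $\sigma=0$ and $\alpha>1$, the overthinking boundary predicted in [1] is $\tau_c=1+\frac{\alpha+3}{\alpha(\alpha-1)}$. At $\alpha=2$ it equals $3.5$, whereas $\tau_*=1.5$. Between these values a smaller step restores convergence to zero. Below $1.5$, no strategy of sublinear depth does.

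### 5.2 Pretraining-limited regime

For $\tau<\tau_*$, the steps $z_j$ in (3) become exponentially worse as $j$ grows. Their residuals are uncorrelated, however, so each step still carries new information. The average in (3) weights them by inverse variance and improves at every depth. A chain that overthinks is therefore still useful if its history is kept.

This improvement ends at $\mathcal E_\infty^*$. A depth of $O(\log(1/\varepsilon))$ comes within $\varepsilon$ of the limit, and going $\varepsilon$ below it takes depth $\Omega(D)$.

The linear scale is sharp. One can query $\theta D$ coordinate vectors and run (3) on their complement, with $\tau$ replaced by $\tau/(1-\theta)$. The proof of Theorem 3 then gives the limiting error $1-\bar\alpha\min(1,r+\theta)$.

A pretraining-limited regime also exists for learners that read more than the signal (1).

**Corollary 5.** *Let $\sigma>0$, and give the reasoners the full pretraining data $(X_\mu,y_\mu,w_\mu)_{\mu\le M}$. Then Theorem 2 holds with $\tau_*$ replaced by $1+\sigma^2/(1+\sqrt\alpha)^2$.*

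The proof is in Appendix E.

## 6 Conclusion

We determined how much test-time computation can achieve in a solvable model of in-context learning. The optimal limiting error is set by context length and by the effective number of pretraining tasks. A short chain with momentum and averaging approaches it, and neither sublinear depth nor subexponential parallel search improves on it. This separates overthinking, which belongs to a particular inference rule, from a limit imposed by the data.

**Limitations.** The analysis concerns isotropic linear regression with supervision by final answers, and we report no experiments. We do not claim that (3) is optimal at each fixed depth. The exact error at depth proportional to $D$ remains open, as does the exact threshold for learners that read whole pretraining contexts.

## References

[1] K. Takanami and C. Pehlevan. An asymptotic theory of chain-of-thought in in-context learning. arXiv:2606.03217, 2026.

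[2] J. Wei et al. Chain-of-thought prompting elicits reasoning in large language models. NeurIPS, 2022.

[3] C. Snell, J. Lee, K. Xu and A. Kumar. Scaling LLM test-time compute optimally can be more effective than scaling parameters for reasoning. ICLR, 2025.

[4] X. Wang et al. Self-consistency improves chain of thought reasoning in language models. ICLR, 2023.

[5] J. Huang, Z. Wang and J. D. Lee. Transformers learn to implement multi-step gradient descent with chain of thought. ICLR, 2025.

[6] A. Javanmard, B. Mirzasoleiman and V. Mirrokni. Understanding the role of training data in test-time scaling. ICLR, 2026.

[7] K. Takanami and C. Pehlevan. How does chain-of-thought supervision teach models to reason? A theoretical analysis. arXiv:2611.01740, 2026.

[8] H. Xiao and C. Li. When looping breaks benign overfitting. arXiv:2612.33405, 2026.

[9] A. Huang et al. Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. ICML, 2025.

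[10] D. J. Foster, Z. Mhammedi and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? COLT, 2025.

[11] N. Levi. Learning shrinks the hard tail. arXiv:2601.03764, 2026.

[12] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[13] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

[14] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[15] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.

[16] E. Brézin and D. J. Gross. The external field problem in the large $N$ limit of QCD. Phys. Lett. B 97, 1980.

[17] K. Johansson. The longest increasing subsequence in a random permutation and a unitary random matrix model. Math. Res. Lett. 5, 1998.

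[18] A. Borodin, V. Gorin and A. Guionnet. Gaussian asymptotics of discrete $\beta$-ensembles. Publ. Math. IHÉS 125, 2017.

[19] E. Dimitrov, X. Gao, A. Gu and R. Niedernhofer. Asymptotics of Jack measures with homogeneous specializations. arXiv:2509.09814, 2025.

[20] S. Chatterjee. Stein's method for concentration inequalities. Probab. Theory Related Fields 138, 2007.

[21] K.-M. Chung, S. Guo, Q. Liu and L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.

[22] C. Domingo-Enrich, F. Pedregosa and D. Scieur. Average-case acceleration for bilinear games and normal matrices. ICLR, 2021.

[23] D. L. Donoho, A. Maleki and A. Montanari. Message-passing algorithms for compressed sensing. PNAS 106, 2009.

[24] T. Kusalik, J. A. Mingo and R. Speicher. Orthogonal polynomials and fluctuations of random matrices. J. Reine Angew. Math. 604, 2007.

[25] G. Akemann, S.-S. Byun and N.-G. Kang. A non-Hermitian generalisation of the Marchenko–Pastur distribution. Ann. Henri Poincaré 22, 2021.

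[26] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford, 1995.

[27] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[28] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures Algorithms 22, 2003.

[29] J. A. Mingo and R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.

# Appendix

Appendix A compares the pretraining pairs with Gaussian pairs. Appendices B and C prove a query bound in finite dimension, and Appendix D verifies its hypothesis for $r<1$. Appendix E completes the lower bound. Appendices F and G prove the upper bounds.

Constants do not depend on $D$ or on the reasoner. We write $\Pi_E$ for the orthogonal projection onto $E$, $A|_E$ for the compression of $A$ to $E$, and $\operatorname{tr}=D^{-1}\operatorname{Tr}$. Integrals over spheres, subspaces and orthogonal groups use the uniform probability measure.

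## A Comparison with Gaussian pairs

Let $\mathbb P$ be the law of $(O,W,V)$. Let $\mathbb P_G$ be the law obtained by replacing $v_\mu$ with $v_\mu^G=Ow_\mu+\sqrt\beta\,g_\mu$, where the $g_\mu$ are independent standard Gaussian vectors.

**Lemma 6.** *(i) There is a coupling with the same $(O,W)$ under which $\|V-V^G\|/\sqrt D\to0$ in every $L^p$, $p<\infty$. (ii) $\mathrm{KL}(\mathbb P\|\mathbb P_G)\le CD$.*

*Proof.* By invariance, take $O=I$ and consider one task. Put $e=w/\|w\|$, $\omega=\|w\|/\sqrt D$ and $a=\sqrt DX^\top e$. Then $a$ is standard Gaussian and $y=\omega a+\epsilon$. Given $w$, the part of $X$ orthogonal to $e$ is independent of $(a,y)$. Hence
$$v=\zeta e+\varsigma(I-ee^\top)g,\qquad \zeta=\frac{\sqrt D}{L}a^\top y,\qquad \varsigma^2=\frac D{L^2}\|y\|^2,$$
with $g$ an independent standard Gaussian vector. In every $L^p$ we have $\zeta-\|w\|=O(1)$, $\varsigma^2-\beta=O(D^{-1/2})$, and $\varsigma^{-1},\omega^{-1}=O(1)$.

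(i) Use the same $g$ in $v^G$. Then $v-v^G=c'w+c''g$, with scalars $c',c''=O(D^{-1/2})$ in every $L^p$. Their maxima over the $M$ tasks tend to zero in every $L^p$. The claim follows because $W$ and $[g_1,\dots,g_M]$ have operator norm $O(\sqrt D)$.

(ii) By the chain rule and convexity, the divergence for one task, given $w$, is at most
$$\mathrm{KL}\big(\zeta\,\big\|\,\mathcal N(\|w\|,\beta)\big)+\frac{D-1}2\,\mathbb E\left[\frac{\varsigma^2}\beta-1-\log\frac{\varsigma^2}\beta\,\middle|\,w\right].$$
The second term has bounded mean because $x-1-\log x\le(x-1)^2/x$.

For the first term, diagonalize the quadratic form $a^\top y$. This writes $\zeta$ as a sum of two independent variables, one of which is $(\sqrt D/L)\omega'\chi_L^2$ with $\omega'\ge\omega$. The density of $\zeta$ is therefore at most $C/\omega$. So the first term is at most $C-\log\omega+\mathbb E[(\zeta-\|w\|)^2\mid w]/(2\beta)$, which has bounded mean. Summing over tasks proves (ii). ∎

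By data processing, every event $\mathcal A$ determined by $(O,W,V)$ satisfies
$$\mathbb P(\mathcal A)\le\frac{CD+\log2}{\log(1/\mathbb P_G(\mathcal A))}. \tag{5}$$

## B Two inequalities for zonal polynomials

### B.1 Preliminaries

For a partition $\kappa$, let $\ell(\kappa)$ be its number of rows and $|\kappa|$ its number of boxes. Define
$$[z]_\kappa=\prod_{(i,j)\in\kappa}(z+2j-i-1),\quad h_\kappa=\prod_{\square\in\kappa}(2\,\mathrm{arm}+\mathrm{leg}+2),\quad h'_\kappa=\prod_{\square\in\kappa}(2\,\mathrm{arm}+\mathrm{leg}+1).$$
Let $P_\kappa$ be the monic zonal polynomial and $\mathsf e_j$ the $j$th elementary symmetric polynomial. Both are evaluated on the eigenvalues of a matrix. We use the following classical facts [26, Sections VI.10 and VII.2–3; 27, Chapter 7].

**(Z1)** $P_\kappa$ is homogeneous of degree $|\kappa|$, has nonnegative coefficients, and is unchanged by adding zero variables. In $n$ variables, those with $\ell(\kappa)\le n$ form a basis of the symmetric polynomials, and the others vanish. Also $P_\kappa(I_n)=[n]_\kappa/h'_\kappa$.

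**(Z2)** For an $n\times n$ matrix $J$, $\int e^{\operatorname{Tr}J^\top O}dO=Z_n(JJ^\top)$, where
$$Z_n=\sum_{\ell(\kappa)\le n}\pi_\kappa^n,\qquad \pi_\kappa^n=\frac{P_\kappa}{[n]_\kappa h_\kappa}.$$

**(Z3)** For symmetric $n\times n$ matrices $A,A'$ and $\ell(\kappa)\le n$,
$$\int P_\kappa(AOA'O^\top)\,dO=\frac{P_\kappa(A)P_\kappa(A')}{P_\kappa(I_n)}.$$
If $G$ has $d$ independent standard Gaussian columns, then $\mathbb EP_\kappa(AGG^\top)=[d]_\kappa P_\kappa(A)$.

**(Z4)** The branching rule gives $P_\kappa(A\oplus\lambda)=\sum_{\mu\subseteq\kappa}\psi_{\kappa\mu}\lambda^{|\kappa|-|\mu|}P_\mu(A)$, with $\psi_{\kappa\mu}\ge0$.

**(Z5)** Let $\kappa^-$ be $\kappa$ with its first column deleted. The Pieri rule gives $P_\kappa\le\mathsf e_{\ell(\kappa)}P_{\kappa^-}$ on positive semidefinite matrices.

For $\Lambda\succeq0$ on an $n$-dimensional space, define a probability law on partitions by
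$$\mathbb Q_\Lambda(\kappa)=\pi_\kappa^n(\Lambda)/Z_n(\Lambda).$$
If $E$ is a uniform $m$-dimensional subspace, (Z1) and (Z3) give
$$\int\pi_\kappa^m(\Lambda|_E)\,dE=\pi_\kappa^n(\Lambda)\qquad\text{for }\ell(\kappa)\le m. \tag{6}$$

### B.2 The effect of one query

Conditioning on one column of $O$ in (Z2) gives
$$Z_n(A+aa^\top)=\int_{S^{n-1}}e^{\xi^\top a}Z_{n-1}(A|_{\xi^\perp})\,d\xi \tag{7}$$
whenever $A\succeq0$ is singular. We need the following inequality when $A$ has full rank.

**Lemma 7.** *For $m\ge2$, every $A\succeq0$ on $\mathbb R^m$, and every $a\in\mathbb R^m$,*
$$\int_{S^{m-1}}e^{\xi^\top a}Z_{m-1}(A|_{\xi^\perp})\,d\xi\le Z_m(A+aa^\top).$$

*Proof.* For an integer $n>m$, pad $A$ and $a$ with zeros and apply (7). The first $m$ coordinates of a uniform point of $S^{n-1}$ have a law $\omega_n$ with density proportional to $(1-\|\xi\|^2)^{(n-m)/2-1}$ on the unit ball. Thus
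$$\sum_{\ell(\kappa)\le m}\frac{P_\kappa(A+aa^\top)}{[n]_\kappa h_\kappa}=\sum_{\ell(\kappa)\le m}\int\cosh(\xi^\top a)\frac{P_\kappa\big(A(I-\xi\xi^\top)\big)}{[n-1]_\kappa h_\kappa}\,\omega_n(d\xi).$$
Replace $(A,a)$ by $(s^2A,sa)$ and compare coefficients of $s^{2j}$. Each is a finite sum and is rational in $n$, since the moments of $\omega_n$ are rational in $n$. The coefficient identities therefore hold for every real $n>m$.

For these $n$, all terms on the right are nonnegative. Discard those with $\ell(\kappa)=m$ and let $n\downarrow m$. The remaining denominators on both sides have positive limits, and $\omega_n$ converges to the uniform law on $S^{m-1}$. Summing the resulting inequalities over $j$ proves the claim. ∎

### B.3 The missing subspace is spread out

For $\ell(\kappa)\le m<n$, put
$$R_{n,m}(\kappa)=\prod_{i=1}^m\frac{n+2\kappa_i-i}{n+2\kappa_i-i+1}.$$

**Lemma 8.** *For $\Lambda\succeq0$ on $\mathbb R^n$ and $E$ uniform of dimension $m$,*
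$$\int\Pi_{E^\perp}P_\kappa(\Lambda|_E)\,dE\preceq R_{n,m}(\kappa)\left(\int P_\kappa(\Lambda|_E)\,dE\right)I.$$

*Proof.* By sign symmetry, the left side is diagonal in an eigenbasis of $\Lambda$. Write $\Lambda=\Lambda_0\oplus\lambda$, where $\lambda$ is an arbitrary eigenvalue with unit eigenvector $e$. It suffices to bound the quadratic form at $e$.

Let $E$ be the range of an $n\times m$ standard Gaussian matrix $G$. Its polar factor is independent of the Wishart matrix $G^\top G$. Weighting by $\det(G^\top G)$ raises the degrees of freedom from $n$ to $n+2$, with total mass $\prod_{i\le m}(n-i+1)$. By (Z3),
$$\begin{aligned}\mathbb E[P_\kappa(G^\top\Lambda G)\mid E]&=[n]_\kappa P_\kappa(\Lambda|_E),\\ \mathbb E[\det(G^\top G)P_\kappa(G^\top\Lambda G)\mid E]&=[n]_\kappa P_\kappa(\Lambda|_E)\prod_{i\le m}(n+2\kappa_i-i+1).\end{aligned} \tag{8}$$

Let $g=G^\top e$, and let $G_0$ consist of the other $n-1$ rows of $G$. Then
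$$e^\top\Pi_{E^\perp}e=\frac{\det(G_0^\top G_0)}{\det(G^\top G)},\qquad G^\top\Lambda G=G_0^\top\Lambda_0G_0+\lambda gg^\top. \tag{9}$$
The function $A\mapsto\mathbb E_gP_\kappa(A+\lambda gg^\top)$ is an invariant polynomial on symmetric $m\times m$ matrices. It therefore equals $\sum_{\ell(\mu)\le m}c_\mu P_\mu(A)$. Substituting $A=G_0^\top\Lambda_0G_0$ and averaging gives, for all $\Lambda_0$,
$$[m]_\kappa P_\kappa(\Lambda_0\oplus\lambda)=\sum_\mu c_\mu[m]_\mu P_\mu(\Lambda_0).$$
Since $n-1\ge m$, (Z4) shows that $c_\mu\ge0$, and that $c_\mu=0$ unless $\mu\subseteq\kappa$.

Now apply (8) to $G_0$, term by term:
$$\begin{aligned}\mathbb E[\det(G_0^\top G_0)P_\kappa(G^\top\Lambda G)]&=\sum_\mu c_\mu\,\mathbb EP_\mu(G_0^\top\Lambda_0G_0)\prod_{i\le m}(n+2\mu_i-i)\\&\le\mathbb EP_\kappa(G^\top\Lambda G)\prod_{i\le m}(n+2\kappa_i-i).\end{aligned}$$
Rewriting both sides with (8) and (9) gives the lemma. ∎

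## C A bound for adaptive queries

In this appendix we work under $\mathbb P_G$. Given $(W,V)$, the density of $O$ is proportional to $e^{\operatorname{Tr}J^\top O}$, where
$$J=\beta^{-1}VW^\top,\qquad \Lambda=JJ^\top.$$

We may assume that queries are orthonormal, since the response to a query in the span of earlier ones is already known. After $s$ queries with span $\mathcal Z$, define the *state*
$$n=D-s,\qquad \mathcal H=(O\mathcal Z)^\perp,\qquad \bar J=\Pi_{\mathcal H}J|_{\mathcal Z^\perp},\qquad \bar\Lambda=\bar J\bar J^\top.$$
Given the history, the remaining isometry $\bar O:\mathcal Z^\perp\to\mathcal H$ has density proportional to $e^{\operatorname{Tr}\bar J^\top\bar O}$. This follows by conditioning on one column at a time, because each query is determined by the preceding history. For $J=0$ it is the hidden Haar theorem of [12].

Fix $k\ge1$, and consider states with $n\ge k+2$. Define a measure on pairs $(\kappa,K)$, where $\ell(\kappa)\le n-k$ and $K\subset\mathcal H$ has dimension $k$, by
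$$\frac{\pi_\kappa^{n-k}(\bar\Lambda|_{\mathcal H\cap K^\perp})}{Z_n(\bar\Lambda)}\,dK. \tag{10}$$
By (6), its $\kappa$-marginal is $\mathbb Q_{\bar\Lambda}$ restricted to $\ell(\kappa)\le n-k$. Let $\nu$ be its $K$-marginal. This is a measure of mass at most one on subspaces of $\mathbb R^D$.

**Lemma 9.** *Let $\nu'$ be the measure after one further query. Conditionally on the history, $\mathbb E\,\nu'(\mathcal K)\le\nu(\mathcal K)$ for every measurable set $\mathcal K$.*

*Proof.* Let the query be $z$, and put $a=\bar Jz$ and $A=\bar\Lambda-aa^\top\succeq0$. The response $\xi$ has density
$$e^{\xi^\top a}Z_{n-1}(A|_{\mathcal H\cap\xi^\perp})/Z_n(\bar\Lambda)$$
on the sphere of $\mathcal H$. The factor $Z_{n-1}$ cancels the denominator of $\nu'$.

A uniform orthogonal pair $(\xi,K)$ can be sampled in either order. Writing $E=\mathcal H\cap K^\perp$, we obtain
$$\mathbb E\,\nu'(\mathcal K)=\frac1{Z_n(\bar\Lambda)}\int_{\mathcal K}\int_{S(E)}e^{\xi^\top a}Z_{n-k-1}(A|_{E\cap\xi^\perp})\,d\xi\,dK.$$
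Lemma 7 bounds the inner integral by $Z_{n-k}(\bar\Lambda|_E)$. ∎

Call a state *$(k,\gamma)$-good* if
$$\mathbb Q_{\bar\Lambda}\left(\ell(\kappa)\le n-k\ \text{ and }\ R_{n,n-k}(\kappa)\le\frac k{\gamma D}\right)\ge\frac12. \tag{11}$$

**Lemma 10.** *Fix a history, and suppose that every state reachable within $t+1$ further queries is $(k,\gamma)$-good. Let a reasoner receive a fresh test task, make $t$ queries, and return $\hat w$. For $0<\varepsilon<1/2$, the conditional probability of*
$$\|b-O\hat w\|^2\le(1-2\varepsilon)\gamma\|b\|^2 \tag{12}$$
*is at most $2\varepsilon^{-1}e^{-\varepsilon^2k/4}$.*

*Proof.* Append the query $\hat w$. Let $\nu$ and $\nu'$ be the initial and final measures, and set
$$\mathcal K_b=\{K:\|\Pi_Kb\|^2\le(1-\varepsilon)k\|b\|^2/D\}.$$
In the final state every $K$ is orthogonal to $O\hat w$, so $\Pi_Kb=\Pi_K(b-O\hat w)$.

Suppose (12) holds, and condition the final measure (10) on a partition satisfying the event in (11). By Lemma 8, the conditional mean of $\|\Pi_Kb\|^2$ is at most $(1-2\varepsilon)k\|b\|^2/D$. By Markov's inequality, $\mathcal K_b$ has conditional probability at least $\varepsilon$. Thus (12) implies $\nu'(\mathcal K_b)\ge\varepsilon/2$.

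Apply Lemma 9 conditionally on the test context and the reasoner's randomness. It gives $\mathbb E\nu'(\mathcal K_b)\le\mathbb E\nu(\mathcal K_b)$. The direction of $b$ is uniform and independent of $\nu$. For each fixed $K$, the probability that $K\in\mathcal K_b$ is at most $e^{-\varepsilon^2k/4}$ [28, Lemma 2.2]. Markov's inequality completes the proof. ∎

## D The random partition below the threshold

Throughout this appendix $r<1$. We prove the following statement under the true data law.

**Proposition 11.** *For $0<\gamma<1-r$ there are $\delta,\theta_0\in(0,1/4)$ and an event $\mathcal G$, determined by $J$, such that $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, every state with $s\le\theta_0D$ is $(\lceil\delta D\rceil,\gamma)$-good.*

### D.1 Limit shape

For $\ell(\kappa)\le D$ and $u>0$, define
$$l_i=2\kappa_i+D-i,\qquad S_\kappa(u)=\sum_{i=1}^D\frac1{uD+l_i}.$$
The function
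$$\varphi(y)=\frac y{1-y}-\frac{ry}{1-qy}$$
increases from $0$ to $\infty$ on $(0,1)$. Let $Y=\varphi^{-1}$ and $S=-\log Y$. Since $\varphi(y)\ge(1-r)y$,
$$Y(u)\le\frac u{1-r}. \tag{13}$$
Integration by parts gives
$$\int_0^US=US(U)-\log(1-Y(U))+\tau\log(1-qY(U)).$$
As $U\to\infty$ we have $U(1-Y(U))\to1$, and therefore
$$\log U-\int_0^US\longrightarrow\Theta:=-1-\tau\log(1-q). \tag{14}$$

Let $\mathbb Q=\mathbb E_G\mathbb Q_\Lambda$. This turns out to be a discrete $\beta$-ensemble, and limit shapes for such ensembles are known [18, 19]. We give a direct proof of the estimate we need, using the discrete loop equation of [18] and the concentration argument of [20].

**Lemma 12.** *For $u,\varepsilon>0$ there is $c>0$ such that $\mathbb Q(|S_\kappa(u)-S(u)|>\varepsilon)\le e^{-cD^2}$ for all large $D$.*

*Proof.* After integrating out $O$, the Gaussian density of $(W,V)$ is proportional to
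$$Z_D(\Lambda)\exp\left(-\frac{\|W\|_F^2}{2\beta q}-\frac{\|V\|_F^2}{2\beta}\right).$$
Let $G_1,G_2$ be independent $D\times M$ standard Gaussian matrices. By (Z1) and (Z3),
$$\mathbb Q(\kappa)\propto\mathbb E\,\pi_\kappa^D(qG_1G_2^\top G_2G_1^\top)=\frac{q^{|\kappa|}[D]_\kappa[M]_\kappa}{h_\kappa h'_\kappa}.$$
The product $h_\kappa h'_\kappa$ is the ordinary hook product of $2\kappa$, namely $\prod_il_i!/\prod_{i<j}(l_i-l_j)$.

Let $\kappa^{+i}$ be obtained by adding a box in row $i$. When it is a partition,
$$\frac{\mathbb Q(\kappa^{+i})}{\mathbb Q(\kappa)}=q\,\frac{l_i+1+M-D}{l_i+2}\prod_{j\ne i}\frac{l_i+2-l_j}{l_i-l_j}.$$
Define
$$\rho_i^+=q(l_i+1+M-D)\prod_{j\ne i}\frac{l_i+1-l_j}{l_i-l_j},\qquad \rho_i^-=l_i\prod_{j\ne i}\frac{l_i-1-l_j}{l_i-l_j}.$$
These are nonnegative on the support of $\mathbb Q$. They vanish when adding, respectively removing, the box would leave that support. They also satisfy
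$$\mathbb Q(\kappa)\rho_i^+(\kappa)=\mathbb Q(\kappa^{+i})\rho_i^-(\kappa^{+i}). \tag{15}$$

Put $z=-uD$ and $Y_\pm(z)=\prod_j\frac{z\pm1-l_j}{z-l_j}$. Partial fractions give
$$\begin{aligned}\sum_i\frac{\rho_i^+}{z-l_i}&=q(z+1+M-D)Y_+(z)-q(z+1+M),\\ \sum_i\frac{\rho_i^-}{z-l_i}&=z-D-zY_-(z).\end{aligned} \tag{16}$$
Consider
$$f(\kappa)=\frac1D\sum_i\left(\frac{\rho_i^+}{z-l_i}-\frac{\rho_i^-}{z+2-l_i}\right).$$
By (16), uniformly in $\kappa$, the function $f$ is bounded and $|f(\kappa^{+i})-f(\kappa)|\le CD^{-2}$. Also $\sum_i\rho_i^+/|z-l_i|\le CD$, because every $z-l_i$ is negative.

Equation (15) gives
$$\mathbb E_{\mathbb Q}[fe^{\lambda f}]=\frac1D\mathbb E_{\mathbb Q}\sum_i\frac{\rho_i^+}{z-l_i}\left(e^{\lambda f(\kappa)}-e^{\lambda f(\kappa^{+i})}\right).$$
For $|\lambda|\le D^2$, its absolute value is at most $C|\lambda|D^{-2}\mathbb E_{\mathbb Q}e^{\lambda f}$. Hence $\log\mathbb E_{\mathbb Q}e^{\lambda f}\le C\lambda^2/D^2$. It follows that $\mathbb Q(|f|>\varepsilon')\le2e^{-c(\varepsilon')D^2}$ for each $\varepsilon'>0$.

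Finally, put $y=e^{-S_\kappa(u)}\in[e^{-1/u},1)$. Since $Y_\pm=y^{\pm1}+O(1/D)$ at $z$ and $z+2$, (16) yields
$$f=\frac{(1-y)(1-qy)}y\big(\varphi(y)-u\big)+O(1/D).$$
The leading term extends continuously to $y=1$, with value $1-q>0$. Its only zero is $y=Y(u)$, which proves the lemma. ∎

### D.2 Large minors

Put $c_0=(1-r)^2/(2\tau)$.

**Lemma 13.** *For all sufficiently small $\delta>0$, with $\mathbb P$-probability tending to one,*
$$\mathsf e_\ell(\Lambda/D^2)\le e^{(2\Theta-3c_0/4)D}\qquad\text{for all }(1-2\delta)D\le\ell\le D.$$

*Proof.* First consider Gaussian pairs with $O=I$. Given $\Gamma=WW^\top/\beta$, the matrix $J^G$ has the law of $(\Gamma^{1/2}+G)\Gamma^{1/2}$, where $G$ is a $D\times D$ standard Gaussian matrix.

Diagonalize $\Gamma$, and let $\Gamma_T$ be the product of the eigenvalues indexed by $T$. The squared volume of the columns of $J^G$ in a set $T$ of size $\ell$ has conditional mean
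$$\Gamma_T\sum_{T'\subseteq T}\Gamma_{T'}\frac{(D-|T'|)!}{(D-\ell)!}.$$
Indeed, the terms in the expansion of their wedge product are uncorrelated. Summing over $T$ gives
$$\mathbb E[\mathsf e_\ell(\Lambda^G)\mid W]\le\frac{\mathsf e_\ell(\Gamma)}{(D-\ell)!}\sum_j(D-j)!\,\mathsf e_j(\Gamma).$$
We have $\mathbb E\,\mathsf e_j(\Gamma)=\beta^{-j}\binom Mj\frac{D!}{(D-j)!}$. The last sum therefore has mean at most $D!(1-q)^{-M}$.

Three applications of Markov's inequality, with a union bound over $\ell$, show that with probability tending to one,
$$\mathsf e_\ell(\Lambda^G)\le D^5\left(\frac{D!}{(D-\ell)!}\right)^2(1-q)^{-2M}\Pr\big(\mathrm{Bin}(M,q)=\ell\big)\quad\text{for all }\ell.$$
For $\ell\ge(1-3\delta)D$ and small $\delta$, Hoeffding's inequality bounds the binomial probability by $e^{-c_0D}$. Stirling's formula then gives, for small $\delta$ and large $D$,
$$\mathsf e_\ell(\Lambda^G/D^2)\le e^{(2\Theta-7c_0/8)D}. \tag{17}$$

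By Lemma 6(i), there is $\eta=\eta(D)\to0$ such that $\|J-J^G\|\le\eta D$ with probability tending to one. Since $(x+\eta)^2\le(1+\eta)(x^2+\eta)$, comparison of singular values gives
$$\mathsf e_\ell(\Lambda/D^2)\le(1+\eta)^D\sum_{j\le\ell}\binom{D-j}{\ell-j}\eta^{\ell-j}\,\mathsf e_j(\Lambda^G/D^2).$$
With probability tending to one $\|J^G\|\le CD$, so the terms with $j<\ell-\delta D$ total at most $C_2^D\eta^{\delta D}$. The remaining terms are covered by (17), and their coefficients are at most $(1+\eta)^D$. ∎

### D.3 Proof of Proposition 11

**Choice of constants.** Choose $\varepsilon\in(0,1/2)$ such that $(1+3\varepsilon)e^\varepsilon\gamma<1-r$. Choose $\delta<1/4$ small enough for Lemma 13 and for
$$\binom{D+\lceil3\delta D\rceil}{D}\le e^{c_0D/8}$$
to hold for large $D$. Put $k=\lceil\delta D\rceil$ and $u_0=\varepsilon\delta$. By (14), choose $U>1$ with $\log U-\int_0^US\ge\Theta-c_0/16$.

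Call $\kappa$ *typical* if $|S_\kappa-S|\le\min(\varepsilon,c_0/(16U))$ throughout $[u_0,U]$. Both functions are monotone. Lemma 12 on a finite grid therefore gives $\mathbb Q(\text{atypical})\le e^{-2c_1D^2}$ for some $c_1>0$.

Let $\mathcal G$ be the event that the conclusion of Lemma 13 holds, that $\|J\|\le C_1D$, and that $\mathbb Q_\Lambda(\text{atypical})\le e^{-c_1D^2}$. The last condition fails with $\mathbb P_G$-probability at most $e^{-c_1D^2}$. By (5), it fails with $\mathbb P$-probability $O(1/D)$. For large $C_1$, Lemmas 6 and 13 now give $\mathbb P(\mathcal G)\to1$.

Work on $\mathcal G$, and fix any state with $s\le\theta_0D$. The constant $\theta_0\le\varepsilon\delta$ is chosen next.

**Partitions remain typical.** The singular values of $\bar J$ are bounded by those of $J$, so $P_\kappa(\bar\Lambda)\le P_\kappa(\Lambda)$. When $\bar J$ is extended by zero, $J-\bar J$ has nuclear norm at most $2s\|J\|$. By (Z2),
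$$Z_D(\Lambda)\le e^{2s\|J\|}Z_D(\bar\Lambda\oplus0)\le e^{2s\|J\|}Z_n(\bar\Lambda).$$
Moreover, for $\ell(\kappa)\le n$,
$$\frac{[D]_\kappa}{[n]_\kappa}\le\prod_{i\le n}\binom{\kappa_i+s}s\le\theta_0^{-sD}(1-\theta_0)^{-|\kappa|}.$$
Together these give
$$\mathbb Q_{\bar\Lambda}(\kappa)\le e^{2s\|J\|}\theta_0^{-sD}(1-\theta_0)^{-|\kappa|}\,\mathbb Q_\Lambda(\kappa). \tag{18}$$

Differentiating $\log Z_n(\lambda^2\bar\Lambda)$ at $\lambda=1$ shows that the mean of $2|\kappa|$ is at most $D\|J\|$. Thus $|\kappa|\le5C_1D^2$ with $\mathbb Q_{\bar\Lambda}$-probability at least $0.9$. Choose $\theta_0$ so small that the prefactor in (18) is at most $e^{c_1D^2/2}$ for these partitions. Then
$$\mathbb Q_{\bar\Lambda}(\text{typical})\ge0.9-o(1).$$

**Long first columns are unlikely.** Let $\kappa$ be typical, with $n-k<\ell=\ell(\kappa)\le n$. Then $\ell\ge(1-2\delta)D$. Put $a_i=2\kappa_i+\ell-i-1$ for $i\le\ell$. By (Z5) and the definition of $\pi_\kappa^n$,
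$$\pi_\kappa^n(\bar\Lambda)\le\frac{\mathsf e_\ell(\bar\Lambda)\,\pi_{\kappa^-}^n(\bar\Lambda)}{\prod_{i\le\ell}(2\kappa_i+\ell-i)(2\kappa_i+n-i-1)}\le\frac{\mathsf e_\ell(\Lambda/D^2)}{\prod_{i\le\ell}(a_i/D)^2}\,\pi_{\kappa^-}^n(\bar\Lambda). \tag{19}$$

For $i\le\ell$ we have $a_i\ge\ell-i+1$ and $u_0D+l_i-a_i\le3\delta D$. Hence
$$\prod_{i\le\ell}\frac{u_0D+l_i}{a_i}\le\prod_{j\le D}\left(1+\frac{3\delta D}j\right)\le e^{c_0D/8}.$$
For $i>\ell$ we have $u_0+l_i/D\le1$. Finally, typicality gives
$$\frac1D\sum_{i\le D}\log(u_0+l_i/D)\ge\log U-\int_{u_0}^US_\kappa\ge\Theta-c_0/8.$$
These three bounds imply $\prod_{i\le\ell}(a_i/D)\ge e^{(\Theta-c_0/4)D}$.

By (19) and Lemma 13, $\mathbb Q_{\bar\Lambda}(\kappa)\le e^{-c_0D/4}\mathbb Q_{\bar\Lambda}(\kappa^-)$. For each $\ell$, the map $\kappa\mapsto\kappa^-$ is injective. The typical partitions with more than $n-k$ rows therefore have total mass at most $De^{-c_0D/4}$.

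**The value of $R$.** Let $\kappa$ be typical, with $\ell(\kappa)\le n-k$. For $i>n-k$, the $l_i$ are $0,\dots,s+k-1$. Using $n+2\kappa_i-i+1\le u_0D+l_i$ and (13), we obtain for large $D$
$$\begin{aligned}R_{n,n-k}(\kappa)&\le\exp\left(-S_\kappa(u_0)+\sum_{j=0}^{s+k-1}\frac1{u_0D+j}\right)\\&\le e^\varepsilon\frac{u_0}{1-r}\cdot\frac{u_0D+s+k}{u_0D-1}\le\frac{e^\varepsilon(1+3\varepsilon)\delta}{1-r}\le\frac k{\gamma D}.\end{aligned}$$
Thus the probability in (11) is at least $0.9-o(1)$, uniformly over the states considered. ∎

## E Proof of Theorem 2 and Corollary 5

Write $d_i=b-O\hat w^{(i)}$. We first bound $\min_i\|d_i\|^2$ when $r<1$. If $r\ge1$, only the step concerning the unobserved component is needed.

**Transfer to the true data law.** Fix $\gamma\in(0,1-r)$ and a small $\varepsilon>0$. Take $\delta,\theta_0,\mathcal G$ from Proposition 11, and put $c=\varepsilon^2\delta/16$. Let $p=p(O,W,V)$ be the conditional probability that at least one of the $N$ outputs satisfies (12).

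The exponent in Lemma 10 may be too small to use in (5). We amplify it with several test tasks, as in lower bounds for algorithms with advice [21]. Fix an integer $m$, and let $\theta\le\min(c,\theta_0/(2m))$.

Draw $m$ independent test tasks and random seeds, with the same $(O,W,V)$. The conditional probability of success on all of them is $p^m$. For each of the $N^m$ ways to choose one reasoner per task, run the chosen reasoners in sequence. Including the queries of their outputs, this takes at most $\theta_0D$ queries. On $\mathcal G$, Lemma 10 therefore applies to every task, whatever happened earlier. A union bound gives
$$\mathbb E_G[\mathbf 1_{\mathcal G}\,p^m]\le\left(2N\varepsilon^{-1}e^{-\varepsilon^2\delta D/4}\right)^m\le e^{-2cmD}.$$
Hence $\mathbb P_G(\mathcal G\cap\{p\ge\varepsilon\})\le e^{-cmD}$ for large $D$.

By (5), this event has $\mathbb P$-probability at most $\varepsilon$ once $m$ is a large enough constant. The success probability under the true law is thus at most $2\varepsilon+o(1)$. Since $\|b\|^2/D\to\bar\alpha$ in $L^1$,
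$$\frac1D\mathbb E\min_i\|d_i\|^2\ge(1-2\varepsilon)^2\gamma\bar\alpha-o(1). \tag{20}$$

**The component unobserved in the context.** Let $b_\perp=Ow-b$. Given $(O,W,V,X,y)$ and the random seeds, it is a standard Gaussian vector in the orthogonal complement of the inputs. For nonzero $d_i$,
$$\|w-\hat w^{(i)}\|^2=\|b_\perp+d_i\|^2\ge\|b_\perp\|^2+(1-\varepsilon)\|d_i\|^2-\frac{\langle b_\perp,d_i\rangle^2}{\varepsilon\|d_i\|^2}.$$
For $d_i=0$ the last term is omitted. Its maximum over $i$ has expectation at most $C\varepsilon^{-1}\log(2N)$. Therefore
$$\frac1D\mathbb E\min_i\|w-\hat w^{(i)}\|^2\ge1-\bar\alpha+\frac{1-\varepsilon}D\mathbb E\min_i\|d_i\|^2-\frac{C\theta}\varepsilon-o(1).$$
Take $\gamma$ close to $1-r$, then $\varepsilon$ small, and finally $\theta$ small. Together with (20), this proves Theorem 2. ∎

**Proof of Corollary 5.** The argument above also proves Theorem 2 for Gaussian pairs with any noise variance $\beta'>0$, with threshold $1+\beta'$. Take $\beta'<\sigma^2/(1+\sqrt\alpha)^2$.

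Given such pairs, draw independent input matrices $X_\mu$. With probability $1-o(1)$, all of them satisfy $\beta'\|X_\mu\|^2\le\sigma^2$. On that event set
$$y_\mu=X_\mu^\top v_\mu^G+\epsilon'_\mu,\qquad \epsilon'_\mu\sim\mathcal N(0,\sigma^2I-\beta'X_\mu^\top X_\mu).$$
These labels have the correct conditional law, so any reasoner using full contexts can be simulated. On the exceptional event return zero, which adds $o(1)$ to the error. Letting $\beta'$ increase to its bound proves the claim. ∎

## F Proof of Theorem 3

The momentum term in (3) acts as an Onsager correction [23]. The weighted average follows the principle of average-case optimal iterations [22]. The cancellation below is a non-Hermitian version of the one for Wishart polynomials in [24].

By equivariance, take $O=I$. Each residual $b-z_j$ is a fixed polynomial in $B$ applied to $b$. The vector $b$ is independent of $B$ and has covariance $(\bar\alpha+o(1))I$. By Lemma 6(i), we may compute the limiting traces with Gaussian pairs.

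Put $\mathsf W=W/\sqrt M$ and $\mathsf V=V/\sqrt M$. Define $Q_{-1}=0$, $Q_0=I$, and
$$Q_{2j+1}=\mathsf V^\top Q_{2j}-\tau^{-1}Q_{2j-1},\qquad Q_{2j+2}=\mathsf WQ_{2j+1}-Q_{2j}.$$
Eliminating the odd terms and comparing with (3) gives $b-z_j=(-1)^jQ_{2j}b$.

By Wick's formula [29], the limiting expected normalized trace of a word $G_1G_2^\top G_3G_4^\top\cdots$ in $\mathsf W,\mathsf V$ is a sum over noncrossing pairings. A pair has weight $\tau_*$ if both letters are $\mathsf V$, and weight $1$ otherwise. This weight is multiplied by $1/\tau$ when the left letter is transposed.

The recurrence says that $Q_{2j}$ is obtained from the word $(\mathsf W\mathsf V^\top)^j$ by summing over sets of disjoint adjacent pairs, each replaced by minus its weight. By inclusion–exclusion, the pairings that contribute to $\mathbb E\operatorname{tr}Q_{2i}^\top Q_{2j}$ are exactly those with no adjacent pair inside either factor.

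In a noncrossing pairing, any pair inside a factor is adjacent or encloses an adjacent pair. So all pairs must join the two factors. This forces $i=j$ and leaves only the fully nested pairing, whose weight is $(\tau_*/\tau)^j=r^{-j}$. This proves the first assertion.

Consequently,
$$\frac1D\mathbb E\|b-\hat w_t\|^2\to\bar\alpha\,\frac{\sum_{j\le t}r^{2j}r^{-j}}{\big(\sum_{j\le t}r^j\big)^2}=\frac{\bar\alpha}{\sum_{j\le t}r^j}.$$
The vector $w-b$ is conditionally centered and contributes $1-\bar\alpha$. This proves (4). ∎

## G Proof of Proposition 4

Take $O=I$. Since $\tau>1$, the smallest singular value of $V^G/\sqrt D$ is bounded away from zero with probability tending to one. By Lemma 6(i), we may again use Gaussian pairs.

For these, $W=qV+\sqrt{1-q}\,\Xi$, with $\Xi$ standard Gaussian and independent of $V$. Hence $\tau_*A^*$ has the law of $I+F$, where
$$F=D^{-1/2}GT^{1/2},\qquad T=\frac{(1-q)D}{q^2}(VV^\top)^{-1},$$
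and $G$ is an independent square standard Gaussian matrix. The Marchenko–Pastur law gives $\operatorname{tr}T\to\chi:=\beta/(\tau-1)<1$.

Put $\Sigma=XX^\top/(1+\sqrt\alpha)^2$. Its limiting spectral law $\mu$ is supported on $[p_-,1]$, where $p_-=(\sqrt\alpha-1)^2/(\sqrt\alpha+1)^2$. Up to a vanishing error, the matrix mapping $w$ to $w-\hat w_t$ is
$$(I-\Sigma-F\Sigma)^t=\sum_{j=0}^t(-1)^j\sum_{n_0+\dots+n_j=t-j}(I-\Sigma)^{n_0}\prod_{i=1}^jF\Sigma(I-\Sigma)^{n_i}.$$

In the normalized trace inner product of two such words, only the fully nested Wick pairing survives. Also, $\operatorname{tr}(Tf(\Sigma))\to\chi\int f\,d\mu$ for every polynomial $f$, by independence and rotational invariance. These traces concentrate, as does the quadratic form in $w$. The error therefore converges in probability to $\sum_j\chi^j\mathbb EH_j^2$, where
$$H_j=\sum_{n_0+\dots+n_j=t-j}(1-p_0)^{n_0}\prod_{i=1}^jp_i(1-p_i)^{n_i}$$
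and $p_0,\dots,p_j$ are independent with law $\mu$.

Consider a counter that advances at each step with probability $p$, where $p$ is drawn from $\mu$ initially and again after each advance. Let $N_t$ be its value after $t$ steps. After relabeling the draws, $H_j$ is the conditional probability that $N_t=j$. Thus $0\le H_j\le1$ and $\mathbb EH_j=\Pr(N_t=j)$. Every advance probability is at least $p_-$, so
$$\sum_j\chi^j\mathbb EH_j^2\le\mathbb E\chi^{N_t}\le\big(1-(1-\chi)p_-\big)^t.$$
Since $1-\chi=(\tau-\tau_*)/(\tau-1)$, this is the stated bound. ∎
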